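# A short proof for delay management with the never-meet property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *delay management problem* asks which vehicles should wait for late feeders so that the total delay of the customers is minimal. We consider the version in which customers follow fixed paths and a missed connection costs one period $T$, where $T$ is at least the largest source delay. Schöbel proved that, under the *never-meet property*, an integer linear program with constant weights is exact for this problem, and that an optimum can be found in linear time once these weights are given.

We prove both statements by one induction. It shows that a tree recursion for the linear model is already a lower bound on the true delay of the customers. No intermediate model and no structure theory of optimal timetables is needed.

## 1 Introduction

When a train is late, a connecting bus can either wait and delay its own passengers, or leave and strand those who wanted to change. The *total delay management problem* (TDM) is to make all such decisions in a network so as to minimize the total delay at the customers' destinations.

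A natural linear model, (TDM-const), charges each late arrival and each dropped connection according to the number of customers who *planned* to use it. This can overestimate the delay, because a stranded customer may be charged again further along the planned path. The main result of Schöbel [Sch04, Theorems 2 and 4] is that (TDM-const) is nevertheless correct, and solvable in linear time, if the network has the never-meet property. A later version of that report is [Sch07]; our numbering and comparisons refer to [Sch04].

The underlying path-based model goes back to [Sch01]. Gatto et al. [GGJ+04] solve other special cases, including tree-shaped railway networks, by minimum cuts and dynamic programming. Hardness results are given in [GJPS05], and the never-meet property is taken up for priority decisions in [SS08].

The proof in [Sch04] has three stages:

- It develops time-minimal solutions and passes from the path-based model to a cubic one (Lemma 1 and Theorem 1 there).
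- It shows that a time-minimal solution has no delay behind a missed connection, so that the wrong weights do no harm (Lemma 4 and Theorem 2).
- It decomposes the linear model into subproblems and verifies an algorithm by a further induction (Lemma 5 and Theorem 4).

Here the first two stages are removed. We compute a number $V$ by a recursion and show, for every feasible solution of the linear model, that

$$V\ \le\ \text{true total delay}\ \le\ \text{linear objective}.$$

The recursion also produces a solution whose linear objective is $V$. This proves the correctness of the model and of the algorithm together. We never have to show that nobody is charged twice.

The recursion is Schöbel's comparison of "maintain" and "miss", written for single events, and the right-hand inequality is also noted in [Sch04]. Our contribution is to run the induction on the true delay of an *arbitrary* feasible timetable, with the customers grouped by destination. We are not aware of an earlier proof along these lines.

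Sections 2 and 3 contain the definitions, and Section 4 contains the theorem and its entire proof. Section 5, which that proof does not use, relates the theorem to the other formulations in [Sch04].

## 2 Notation and basic concepts

The setting is that of [Sch04].

**Notation 1** *An instance consists of the following data.*

- *An acyclic directed graph $\mathcal N=(\mathcal E,\mathcal A)$ of* **events** *and* **activities**, *without isolated events. The activities in $\mathcal A_{change}\subseteq\mathcal A$ are* **changing activities**. *The others describe the driving and waiting of vehicles.*
- *Integer* **slack times** *$s_a\ge0$ for $a\in\mathcal A$ and integer* **source delays** *$d_i\ge0$ for $i\in\mathcal E$. We put $\mathcal E_{del}=\{i:d_i>0\}$ and $D=\max_i d_i$.*
- *A set $\mathcal P$ of directed paths. Path $p$ has $w_p\ge0$ customers and last event $i(p)$, its* **destination**.
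- *A period $T$ and a constant $M$. As in [Sch04], $T\ge D$ and $M\ge D$.*

Let $\mathcal H(j)$ be the set of events reachable from $j$, including $j$ itself.

**Definition 1** *The* **never-meet property** *holds if the sets $\mathcal H(i)$, $i\in\mathcal E_{del}$, are pairwise disjoint and each of them induces a tree.*

In this case $\mathcal H=\bigcup_{i\in\mathcal E_{del}}\mathcal H(i)$ induces a forest, directed away from its set of roots $\mathcal E_{del}$. Activities may enter $\mathcal H$, but none leaves it. Hence, for every $j\in\mathcal H$,

$$\mathcal H(j)\text{ is the disjoint union of }\{j\}\text{ and the sets }\mathcal H(k)\text{ with }(j,k)\in\mathcal A. \tag{1}$$

## 3 The exact model and the model with constant weights

A perturbed timetable is described by the delays $y_i$ of its events.

**Definition 2** *A vector $y\in\mathbb Z^{\mathcal E}$ is* **feasible** *if*

$$y_i\ge d_i\quad\text{for all } i\in\mathcal E, \tag{2}$$

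$$y_j-y_k\le s_a\quad\text{for all } a=(j,k)\in\mathcal A\setminus\mathcal A_{change}. \tag{3}$$

*An activity $a=(j,k)$ is* **missed** *if $y_j-y_k>s_a$. The* **delay** *$\delta_p(y)$ of a customer on $p$ is $T$ if $p$ contains a missed activity, and $y_{i(p)}$ otherwise.*

A feasible vector is nonnegative and misses only changing activities.

**(TDM)**

$$\min\ f(y)=\sum_{p\in\mathcal P}w_p\,\delta_p(y)\qquad\text{over all feasible }y.$$

The second model uses the planned numbers of customers

$$w_j=\sum_{p:\,i(p)=j}w_p\quad(j\in\mathcal E),\qquad w_a=\sum_{p:\,a\in p}w_p\quad(a\in\mathcal A_{change}).$$

These constants are part of its input. If only the paths are given, one pass through them yields all the weights.

**(TDM-const)**

$$\min\ g(y,z)=\sum_{j\in\mathcal E}w_jy_j+T\sum_{a\in\mathcal A_{change}}w_az_a$$

over all feasible $y$ and all $z\in\{0,1\}^{\mathcal A_{change}}$ such that

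$$y_j-y_k\le s_a+Mz_a\quad\text{for all }a=(j,k)\in\mathcal A_{change}. \tag{4}$$

## 4 Solving both models under the never-meet property

Put $c_a=Tw_a$ for changing activities and $c_a=\infty$ for all other activities. In the algorithm, $u_j$ is the delay of event $j$ if all vehicles wait.

**Algorithm 1: Three passes through the forest $\mathcal H$**

**Input:** $\mathcal N,d_i,s_a,w_j,w_a,T$, satisfying the never-meet property.

**Output:** A number $V$ and vectors $y^*,z^*$.

**Step 1.** Set $u_i=d_i$ for each root $i$. Moving away from the roots, set $u_k=\max\{u_j-s_a,0\}$ for each activity $a=(j,k)$ of the forest.

**Step 2.** Moving from the leaves to the roots, set

$$F_j=w_ju_j+\sum_{a=(j,k)\in\mathcal A}\min\{c_a,F_k\}. \tag{5}$$

Let $V=\sum_{i\in\mathcal E_{del}}F_i$.

**Step 3.** Start with $y^*=0$ and $z^*=0$, and visit every root. To *visit* $j$, set $y^*_j=u_j$ and treat each $a=(j,k)\in\mathcal A$ as follows: if $c_a<F_k$, set $z^*_a=1$; otherwise visit $k$.

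Note that $0\le u_j\le D$ for all $j\in\mathcal H$.

**Theorem 1** (Schöbel) *Consider an instance as in Notation 1, so that $T,M\ge D$, and assume the never-meet property.*

1. *(TDM) and (TDM-const) have the same optimal value. If $(y,z)$ is optimal for (TDM-const), then $y$ is optimal for (TDM).*
2. *Given the weights $w_j$ and $w_a$, Algorithm 1 computes this value and an optimal solution of both problems in time $O(|\mathcal A|)$.*

Proof: We establish three facts.

**(a) Every feasible $y$ satisfies $V\le f(y)$.**

For $j\in\mathcal H$, let $f_j$ be the total delay of the customers whose destination lies in $\mathcal H(j)$, that is, $f_j=\sum_{p:\,i(p)\in\mathcal H(j)}w_p\delta_p(y)$. We show by induction from the leaves that

$$y_j\ge u_j\quad\Longrightarrow\quad f_j\ge F_j. \tag{6}$$

Let $y_j\ge u_j$. Each of the $w_j$ customers with destination $j$ has delay $y_j$ or $T$, and both numbers are at least $u_j$. Now take any activity $a=(j,k)$.

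- If $a$ is missed, its $w_a$ customers all have delay $T$ and a destination in $\mathcal H(k)$. Hence $f_k\ge Tw_a=c_a$.
- If $a$ is not missed, then $y_k\ge\max\{y_j-s_a,0\}\ge u_k$. Hence $f_k\ge F_k$ by induction.

In both cases $f_k\ge\min\{c_a,F_k\}$, and summing over the partition (1) proves (6). Every root satisfies $y_i\ge d_i=u_i$, and the trees are disjoint, so $f(y)\ge\sum_{i\in\mathcal E_{del}}f_i\ge V$.

**(b) Every feasible $(y,z)$ satisfies $f(y)\le g(y,z)$.**

By the definition of the weights,

$$g(y,z)=\sum_{p\in\mathcal P}w_p\Big(y_{i(p)}+T\sum_{a\in p\cap\mathcal A_{change}}z_a\Big). \tag{7}$$

A missed activity has $z_a=1$ by (4), so the bracket is at least $\delta_p(y)$.

**(c) The pair $(y^*,z^*)$ is feasible and $g(y^*,z^*)=V$.**

The integer vector $y^*$ is nonnegative and equals $d_i$ at each root $i$, which gives (2). To check (3) and (4), let $a=(j,k)\in\mathcal A$.

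- If $j$ is not visited, then $y_j^*-y_k^*\le y_j^*=0\le s_a$.
- If $j$ and $k$ are both visited, then $y_j^*-y_k^*=u_j-u_k\le s_a$.
- If only $j$ is visited, then $c_a<F_k$. So $a$ is a changing activity with $z_a^*=1$, and $y_j^*-y_k^*\le D\le M$.

Now add the equations (5) over all visited $j$. For each visited non-root $k$, the term $F_k$ occurs once on each side and cancels. What remains is

$$V=\sum_{j\text{ visited}}w_ju_j+\sum_{a:\,z^*_a=1}c_a=g(y^*,z^*).$$

By (a) and (b), $V$ is a lower bound for both problems. By (b) and (c), it is attained by $y^*$ and by $(y^*,z^*)$. Any optimal $(y,z)$ satisfies $V\le f(y)\le g(y,z)=V$, so $y$ is optimal for (TDM). Finally, each step of the algorithm spends a constant number of operations per event and per activity, and $|\mathcal E|\le2|\mathcal A|$.

QED

## 5 Relation to the other formulations

### 5.1 The path-based and the activity-based program

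In [Sch04], (TDM) is also written as an integer program in two ways. Both minimize the sum of the customers' charges.

- (TDM-A) has one binary variable $z_p$ per path, which takes the place of $z_a$ in (4) for the changing activities on $p$. It charges $y_{i(p)}$ if $z_p=0$ and $T$ otherwise.
- (TDM-C) has the same feasible pairs $(y,z)$ as (TDM-const), together with auxiliary variables. It charges the delay of the first event of $p$ and the increments $y_k-y_j$ along $p$. If it meets an activity $a=(j,k)$ with $z_a=1$, it charges $T-y_j$ for that activity and stops. As observed in [Sch04], this sum telescopes to $T$ if there is such an activity, and to $y_{i(p)}$ otherwise.

In both programs the charge is $y_{i(p)}$ or $T$, and it is $T$ whenever $p$ contains a missed activity. Part (a) uses nothing else about $\delta_p$. For part (b), put $z_p=1$ exactly if $z_a=1$ for some changing activity $a$ on $p$. This is feasible for (TDM-A), and both charges are then at most the bracket in (7). Theorem 1 therefore also holds with either program in place of (TDM).

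### 5.2 Time-minimal solutions

For completeness we recall why $f$ and $g$ even agree on time-minimal solutions under the never-meet property. The idea is that of [Sch04, Lemma 4].

A vector $y$ is *time-minimal* if it is the smallest feasible vector that misses no activity of some prescribed set. Each $y_k$ then equals $d_k$ or $y_j-s_a$ for some $a=(j,k)$. Tracing back shows that $y\le D$, and that every delayed event is reached from $\mathcal E_{del}$ by a path without missed activities.

If $(j,k)$ is missed, then $y_j>0$, so $j\in\mathcal H$. All paths from $\mathcal E_{del}$ to $\mathcal H(k)$ then use $(j,k)$, so $y$ vanishes on $\mathcal H(k)$. A path through $(j,k)$ thus has no later missed activity and has $y_{i(p)}=0$. If $z$ marks exactly the missed activities, then $(y,z)$ is feasible and every bracket in (7) equals $\delta_p(y)$.

### 5.3 Late reduction

The *late reduction* of [Sch04] keeps only the set $\mathcal R$ of events that are delayed if all vehicles wait. These are the ends of the paths that start at some $i\in\mathcal E_{del}$ and have total slack less than $d_i$. Paths consisting of a single event are allowed. Our argument needs the never-meet condition only at these events.

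**Theorem 2** *Consider an instance as in Notation 1 in which every event of $\mathcal R$ is the end of exactly one path of $\mathcal N$ starting in $\mathcal E_{del}$. Then the conclusions of Theorem 1 hold, with Algorithm 1 run on the subgraph induced by $\mathcal R$ and with $y^*,z^*$ equal to zero elsewhere.*

Proof: The unique path to an event of $\mathcal R$ lies in $\mathcal R$, since slack times are nonnegative. By uniqueness, $\mathcal R$ induces a forest with roots $\mathcal E_{del}$, and every path of $\mathcal N$ between two events of $\mathcal R$ stays in this forest.

In (a), let $f_j$ be the total delay of the customers whose path meets $\mathcal R$ and whose last event in $\mathcal R$ lies in the subtree of $j$. For the $w_j$ customers with destination $j$, this last event is $j$. For the customers of a forest activity $(j,k)$, it lies in the subtree of $k$. Hence the same induction applies.

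Part (b) is unchanged. Part (c) has one new case, namely $a=(j,k)$ with $j\in\mathcal R$ and $k\notin\mathcal R$. Here $y_j^*\le u_j\le s_a$ by the definition of $\mathcal R$, so the constraint holds.

QED

Paths must be counted in the network in which the customers travel. It is not enough to test Definition 1 after deleting the events outside $\mathcal R$.

For example, take the path $1\to2\to\dots\to6$ with $(2,3)$ as its only changing activity. Let $d_2=d_6=2$, $s_{(4,5)}=2$ and $T=M=3$, with all other source delays and slack times zero. One customer travels from $1$ to $6$ and one from $3$ to $4$. Then $\mathcal R=\{2,3,4,6\}$ induces two disjoint trees. Waiting costs $4$ in both models, but dropping the connection costs $3$ in (TDM) and $5$ in (TDM-const).

## 6 Conclusions

Under the never-meet property and for $T,M\ge D$, the exactness of the constant-weight model and its solution in linear time both follow from the chain $V\le f\le g$. The only optimality argument required is the induction (6). It uses just two facts about the customers: their destinations split along the forest, and everyone who plans to use an activity of the forest has a destination in the subtree behind it.
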